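# The order of the convergence threshold of an inexact Newton method for Chandrasekhar-type equations with negative albedo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Newton method with corrections $z_n=\varepsilon(y_n-x_n)$ for the equation $x=1+\lambda x\,Kx$, where the kernel is continuous, $0<K<1$ and $K(s,t)+K(t,s)=1$. For fixed $\varepsilon\in[0,1)$ and $\lambda\to-\infty$, the largest residual that guarantees convergence for all such kernels and all positive starting points has exact order $\ln\ln|\lambda|/\ln|\lambda|$. A direct application of Kantorovich's theorem gives only order $1/|\lambda|$. The proof combines a convergence criterion that is linear in the norm of the inverse derivative with an asymptotically exact bound for that norm. The result transfers to Chandrasekhar's second form of the equation near the critical albedo.

**AMS (MOS) Subject Classification Codes:** 65J15, 65R20, 45G10, 49M15

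**Key Words:** Inexact Newton method, semilocal convergence, Chandrasekhar equation, albedo, damping.

## 1. Introduction

Let $X=C[0,1]$ with the max-norm, and write $(Kx)(s)=\int_0^1K(s,t)x(t)\,dt$. We want to approximate a positive solution $x^*$ of

$$F(x):=\lambda x\,Kx-x+1=0. \tag{1.1}$$

We call a continuous kernel *admissible* if

(i) $0<K(s,t)<1$,

(ii) $K(s,t)+K(t,s)=1$.

The model for this class is the kernel $s/(s+t)$ of radiative transfer [3].

Argyros and Uko [1] analyzed the inexact Newton method (INM)

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-z_n \tag{1.2}$$

under the condition

$$\|z_n\|\le \tfrac b2\|F'(x_n)^{-1}\|\,\|y_n-x_n\|^2. \tag{1.3}$$

They also suggested the choice $z_n=\varepsilon(y_n-x_n)$, which includes Newton's method. Their example is (1.1), posed for any admissible kernel and any real albedo $\lambda$. However, their computation treats only $\lambda=1/4$ and makes no use of (ii). This raises the following question:

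*When $\lambda$ is large and negative, how small must the initial residual be for this method to converge with every admissible kernel?*

This range has a physical meaning. Chandrasekhar's second form of the equation turns the nearly conservative case $\lambda\uparrow1/2$ into the case $\lambda\to-\infty$ (Example 7).

Let $\beta$ bound the inverse derivative at $x_0$ and let $\eta$ bound the residual. The criteria of Kantorovich [6] and of [1] restrict $\beta^2\eta$. With the bound for $\beta$ supplied by the Banach lemma, Kantorovich's criterion allows residuals of order $1/|\lambda|$ (Remark 4). Newton's method for the classical kernel was studied by Kelley [8], and Guo, Iannazzo and Meini [5] removed the singularity of the critical discretized problem by a shift. For the related matrix scaling problem, Cohen et al. [4] analyzed Newton steps in the max-norm by means of a convex potential. We know of no earlier determination of the threshold for the class (i)–(ii).

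We show that its order is $\ln\ln|\lambda|/\ln|\lambda|$. First, for $\lambda<0$ and any nonnegative kernel, it suffices to restrict $\beta\eta$, with both quantities measured in relative terms. Second, (i)–(ii) force $\beta$ to grow more slowly than $\ln|\lambda|$.

Section 2 contains these two results and the matching counterexample. Section 3 treats positive albedo and the starting point $x_0=1$ used in [1].

## 2. Semilocal convergence analysis of INM

Let $\lambda=-a<0$, so that $F=1-G$ with $G(x)=x(1+aKx)$. INM is *well defined* if every $F'(x_n)$ is invertible. For $K\ge0$ and $x>0$ put

$$P_xu=\frac{aK(xu)}{1+aKx},\qquad f_x=\frac{F(x)}{G(x)}.$$

The operator $P_x$ is positive, $\|P_x\|<1$, and

$$G(x(1+u))=G(x)(1+u)(1+P_xu). \tag{2.1}$$

Hence the Newton step at $x$ is $x(I+P_x)^{-1}f_x$.

There is at most one positive solution. Indeed, let $x\ne\tilde x$ be two of them, and let $\rho>1$ be minimal with $\rho^{-1}\le\tilde x/x\le\rho$. Then $\tilde x/x=(1+aKx)/(1+aK\tilde x)$ lies strictly between $\rho^{-1}$ and $\rho$, a contradiction.

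**Theorem 1.** *Let $K\ge0$ be continuous, $a>0$, $x_0>0$ and $\beta\ge1$. Suppose that*

$$\|(I+P_{x_0})^{-1}\|\le\beta,\qquad \|f_{x_0}\|\le\eta,\qquad \beta\eta\le\tfrac1{80}. \tag{2.2}$$

*Let $z_n=(1-\omega_n)(y_n-x_n)$, where $0\le\omega_n\le1$ and $\sum\omega_n=\infty$. Then INM is well defined, remains positive and converges to the positive solution $x^*$, and*

$$\Big\|\frac{x_n-x^*}{x_0}\Big\|\le4\beta\eta\prod_{k<n}\Big(1-\frac{\omega_k}2\Big). \tag{2.3}$$

*If (1.3) also holds, the convergence is quadratic.*

*Proof.* Write $P=P_{x_0}$, $f=f_{x_0}$, $S=(I+P)^{-1}$ and $B(u,v)=uPv+vPu$. We construct a norm in which $SB$ is bounded independently of $\beta$.

*The norm.* Let

$$\theta=1-1/\beta,\qquad R=\sum_{k\ge0}\theta^kP^k,\qquad [h]=\big\|R|h|\big\|.$$

Then $[\,\cdot\,]$ is a norm with $[h]\le\beta\|h\|$ and $[gh]\le\|g\|[h]$. If $h'=(I+\theta P)^{-1}h$, then $|h'|\le R|h|$ and $Sh=h'-(1-\theta)SPh'$. Thus $\|Sh\|\le2[h]$. Define

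$$\|u\|_+=\max\{\|u\|,[u-Pu]\},\qquad \|u\|_-=\max\{\|u\|,[u+Pu]\},$$

$$\|u\|_*=\inf\{\|u'\|_++\|u''\|_-:\ u=u'+u''\}.$$

We have $\|u\|\le\|u\|_*\le2\beta\|u\|$ and

$$\|Sh\|_*\le\|Sh\|_-\le2[h]. \tag{2.4}$$

*The bilinear estimate.* We claim that

$$\|SB(u,v)\|_*\le19\|u\|_*\|v\|_*. \tag{2.5}$$

By bilinearity, we may assume that each of $u,v$ lies in the unit ball of $\|\cdot\|_+$ or of $\|\cdot\|_-$.

If $\|u\|_+\le1$ and $\|v\|_-\le1$, then

$$B(u,v)=u(v+Pv)-v(u-Pu).$$

So $[B(u,v)]\le2$, and (2.4) gives the bound $4$.

Suppose now that $u,v$ lie in the same ball. Then $Pu=\kappa u+r_u$ and $Pv=\kappa v+r_v$, with a common $\kappa=\pm1$ and $[r_u],[r_v]\le1$. Therefore

$$[uv-PuPv]=[\kappa ur_v+r_uPv]\le2. \tag{2.6}$$

The form $\Gamma(u,v)=P(uv)-PuPv$ is positive semidefinite at each point, because $P$ is positive and $P1\le1$. Moreover,

$$\Gamma(u,u)=-(I-\theta P)(u^2)+(1-\theta)P(u^2)+\big(u^2-(Pu)^2\big).$$

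Applying $R$ and using (2.6), we obtain $0\le R\,\Gamma(u,u)\le-u^2+1+2\le3$. Since $2|\Gamma(u,v)|\le\Gamma(u,u)+\Gamma(v,v)$, we get $[\Gamma(u,v)]\le3$. With (2.6), this yields

$$[(I-P)(uv)]\le5,\qquad \|uv\|_+\le5.$$

Now $B(u,v)=2\kappa uv+h$, where $h=ur_v+vr_u$ and $[h]\le2$. Writing $2I=(I+P)+(I-P)$, we find

$$SB(u,v)=\kappa uv+S\big(\kappa(I-P)(uv)+h\big).$$

By (2.4), the $*$-norm of the right side is at most $5+2(5+2)=19$. This proves (2.5).

*The recurrent relations.* Put $x_n=x_0(1+u_n)$. By (2.1) and affine invariance, $u_n$ is the INM sequence, started at $0$, for

$$\Psi(u)=u+\tfrac12SB(u,u)-Sf.$$

By (2.4), $\|\Psi(0)\|_*\le2\beta\eta$. We finish with Kantorovich's majorant argument [6].

By (2.2), the polynomial $p(\tau)=\frac{19}2\tau^2-\tau+2\beta\eta$ has a smaller zero $\tau^*\le4\beta\eta\le1/20$. Set

$$\tau_0=0,\qquad \sigma_n=\frac{p(\tau_n)}{1-19\tau_n},\qquad \tau_{n+1}=\tau_n+\omega_n\sigma_n.$$

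Factoring $p$ shows that $\frac12(\tau^*-\tau_n)\le\sigma_n\le\tau^*-\tau_n$. Hence

$$0\le\tau^*-\tau_{n+1}\le(1-\omega_n/2)(\tau^*-\tau_n).$$

Assume that $\|u_n\|_*\le\tau_n$ and $\|\Psi(u_n)\|_*\le p(\tau_n)$, as is the case for $n=0$. By (2.5) and the Banach lemma, the Newton step $d_n$ of $\Psi$ exists and $\|d_n\|_*\le\sigma_n$. Thus $\|u_{n+1}-u_n\|_*\le\tau_{n+1}-\tau_n$, and

$$\|\Psi(u_{n+1})\|_*\le(1-\omega_n)p(\tau_n)+\tfrac{19}2\omega_n^2\sigma_n^2=p(\tau_{n+1}).$$

This closes the induction. The sequence $u_n$ converges to a zero $u^*$ of $\Psi$, with $\|u_n-u^*\|\le\tau^*-\tau_n$ and $\|u_n\|\le1/20$. Positivity and (2.3) follow.

Finally, $F'(x^*)$ is invertible. Under (1.3), both $y_n-x^*$ and $z_n$ are therefore $O(\|x_n-x^*\|^2)$. □

**Remark 2.** The bound for $R\,\Gamma(u,u)$ is an analytic form of the energy estimate for BMO martingales [7]. Tevzadze [10] used norms of this kind in a contraction argument for quadratic backward stochastic equations. The averaging step in the next proof is the counting argument behind Landau's inequalities for tournaments [9].

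To estimate $\beta$, define for $T\ge1$

$$\Lambda(T)=\min_{q\ge3}\Big(q+\frac32+\frac{\ln T}{\ln q}\Big).$$

The choice $q=\ln T/(\ln\ln T)^2$ gives $\Lambda(T)\le(1+o(1))\ln T/\ln\ln T$ as $T\to\infty$.

**Theorem 3.** *Let $K$ be admissible, $a>0$, $x>0$ and $M=a\int_0^1x$. Then*

$$\|(I+P_x)^{-1}\|\le\Lambda(1+M).$$

*Proof.* Let $dw=ax(t)\,dt$ and $\|\varphi+P_x\varphi\|\le1$, and put $H=\|\varphi\|$. Fix $q\ge3$. We may assume that $H>q+3/2$. For $h\ge0$ let

$$V(h)=\int(|\varphi|-h)_+\,dw=\int_h^\infty w\{|\varphi|>\xi\}\,d\xi.$$

Let $h\ge1$ and suppose that $E=\{\varphi>h\}$ is nonempty. For $s\in E$, multiplying $\varphi(s)+P_x\varphi(s)\le1$ by $1+\int K(s,t)\,dw(t)$ gives

$$h-1+\int K(s,t)\big(\varphi(t)+h-1\big)\,dw(t)\le0.$$

Since $0\le K\le1$, it follows that

$$h-1+(2h-1)\int_EK(s,t)\,dw(t)\le\int(-\varphi-h+1)_+\,dw.$$

By (ii), $\int_E\int_EK\,dw\,dw=w(E)^2/2$. Averaging over $s\in E$, we get

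$$h-1+(h-\tfrac12)\,w(E)\le\int(-\varphi-h+1)_+\,dw.$$

The same argument applies to $-\varphi$. Adding the two estimates, and separately letting $h\uparrow H$, we obtain

$$(h-\tfrac12)\,w\{|\varphi|>h\}\le V(h-1)\quad(h\ge1),\qquad V(H-1)\ge H-1. \tag{2.7}$$

Let $h_0=q+1/2$ and $A=\max_{h\ge h_0-1}q^hV(h)$, which is positive and finite. For $h\ge h_0$, (2.7) gives

$$V(h)\le\frac1q\int_h^\infty Aq^{1-\xi}\,d\xi=\frac{Aq^{-h}}{\ln q}<Aq^{-h}.$$

So the maximum is attained in $[h_0-1,h_0)$. Consequently,

$$q^{H-1}(H-1)\le A\le q^{h_0}V(h_0-1)\le q^{h_0}(H-1)M.$$

Hence $H\le q+3/2+\ln M/\ln q$. □

**Remark 4.** Integrating $G(x)$ and using (ii) gives the classical identity (cf. [3])

$$(1+M)^2=1+2a\int_0^1G(x). \tag{2.8}$$

Near the solution, the Banach lemma therefore supplies $\beta=1+M\approx\sqrt{2a}$. In the norm $\|\cdot/x_0\|$, with the Lipschitz constant $2$ from (2.1), Kantorovich's criterion reads $4\beta^2\eta\le1$. It allows $\eta\approx1/(8a)$.

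Theorem 3 fails without (ii). Take $K(s,t)=(1-\psi(s)\psi(t))/2$ with $\psi$ continuous, $|\psi|<1$ and $\int\psi=0$. Then $x^*$ is constant and $P_{x^*}\psi=-(1-x^*)\big(\int\psi^2\big)\psi$. As $\int\psi^2\to1$, the resulting lower bound for $\beta$ tends to $1/x^*\ge\sqrt{a/2}$.

Our counterexamples use *step kernels*. These satisfy $0\le K\le1$ and (ii), and are constant on the products $I_j\times I_k$ of a finite partition of $[0,1]$ into intervals. INM then acts on step functions. The next lemma transfers such examples to admissible kernels.

**Lemma 5.** *Fix $a>0$ and $z_k=\varepsilon(y_k-x_k)$. Suppose that, for a step kernel, the iterates $x_0,\dots,x_{n-1}$ are positive step functions and $a\int(-x_n)_+>1$. Then there are an admissible kernel, with operator $\tilde F$, and a positive $\tilde x_0\in X$ such that $\tilde x_n$ exists, takes a negative value, and $\tilde F'(\tilde x_n)$ is not invertible. The residual $\|\tilde F(\tilde x_0)\|$ can be kept below any number exceeding $\|F(x_0)\|$. Alternatively, if $x_0=1$, we can take $\tilde x_0=1$.*

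*Proof.* Let $\chi$ be the indicator of $\{x_n<0\}$. Choose admissible $K_i\to K$ in $L^2([0,1]^2)$ such that $K_i(0,\cdot)\to0$ and $K_i(1,\cdot)\to\chi$ in $L^1$. To do so, insert short intervals at both ends with these rows, complete the kernel by (ii), smooth it with the same partition of unity in both variables, and mix it slightly with the constant $1/2$.

Choose continuous $g^i\to G(x_0)$ in $L^2$, with values between the extremes of $G(x_0)$, and put $x_0^i=g^i/(1+aK_ix_0)$. These functions are uniformly bounded and tend to $x_0$ in $L^2$. Hence $x_0^i(1+aK_ix_0^i)-g^i\to0$ uniformly, which gives the residual bound. In the alternative case put $x_0^i=1$.

Suppose that $k<n$ and that $x_k^i\to x_k$ in $L^2$ with a uniform bound. For large $i$,

$$c^i:=1+aK_ix_k^i\ge1-a\|x_k^i-x_k\|_{L^1}\ge\tfrac12.$$

The Newton step $d^i$ solves

$$d^i+a(x_k^i/c^i)K_id^i=1/c^i-x_k^i.$$

The integral operators on the left converge in Hilbert–Schmidt norm. The limiting equation is uniquely solvable in $L^2$ by the Fredholm alternative, since a null vector would be bounded and $\|P_{x_k}\|<1$. Thus $d^i$ exists for large $i$ and converges in $L^2$. The equation also shows that the $d^i$ are continuous and uniformly bounded. By induction, $x_n^i\to x_n$ in $L^2$.

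For large $i$, the function $1+aK_ix_n^i$ is positive at $0$ and negative at $1$, so it has a zero. The derivative at $x_n^i$ maps continuous peaks of height one, with supports shrinking to that zero, to a null sequence. It is therefore not invertible. □

For $0\le\varepsilon<1$, let $\eta^*(a,\varepsilon)$ be the supremum of the numbers $\eta$ with the following property. For every admissible kernel and every positive $x_0$ with $\|F(x_0)\|\le\eta$, INM with $z_n=\varepsilon(y_n-x_n)$ is well defined and converges to $x^*$. Our main result determines the order of this threshold.

**Theorem 6.** *For all $a>0$ and $0\le\varepsilon<1$,*

$$\eta^*(a,\varepsilon)\ge\frac1{1+80\Lambda(\sqrt{1+4a})}. \tag{2.9}$$

*For fixed $\varepsilon$ and $a\to\infty$,*

$$\Big(\frac1{40}-o(1)\Big)\frac{\ln\ln a}{\ln a}\le\eta^*(a,\varepsilon)\le\Big(\frac2{1-\varepsilon}+o(1)\Big)\frac{\ln\ln a}{\ln a}.$$

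*Proof.* Suppose that $\|F(x_0)\|$ is at most the right side of (2.9). Then $G(x_0)\le2$. By (2.8) and Theorem 3, we may take $\beta=\Lambda(\sqrt{1+4a})$. Since $f_{x_0}=F(x_0)/(1-F(x_0))$, we have $\|f_{x_0}\|\le1/(80\beta)$. Theorem 1 gives both lower bounds.

For the upper bound, put $\omega=1-\varepsilon$. Let $N$ be the largest integer with $12(N\ln N)^{2N}\le a$, so that $N\sim\ln a/(2\ln\ln a)$. Let $r=N\ln N$ and $w_j=Wr^j$ for $1\le j\le N$, where $W\ge1$ is chosen below. Define

$$K_{jk}=\begin{cases}1,&k=j+1\text{ or }k\le j-2,\\ 1/2,&k=j,\\ 0,&\text{otherwise.}\end{cases}$$

This matrix satisfies (ii). Put $c_j=1+\sum_kK_{jk}w_k$ and $P_{jk}=K_{jk}w_k/c_j$. For large $N$ and $j<N$ we have $c_j\le w_{j+1}+w_j$, so $P_{j,j+1}\ge1-1/r$. Also $\sum_{k<N}P_{Nk}\le4/r^2$. Let

$$\alpha=\frac N{\omega(N-1)^2},\qquad \varphi_j=(-1)^j(N-j)\alpha,\qquad f=\varphi+P\varphi.$$

Since $|\varphi_j+\varphi_{j+1}|=\alpha$ and $\varphi_N=0$, we get

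$$\|f\|\le\alpha\Big(1+\frac{2N}r\Big)=\frac{1+o(1)}{\omega N}, \tag{2.10}$$

uniformly in $W$.

The sum $\sum_jw_jc_j(1+f_j)$ is continuous and unbounded in $W$, and is at most $12r^{2N}$ at $W=1$. Choose $W$ so that it equals $a$. Divide $[0,1]$ into intervals $I_j$ of length $w_jc_j(1+f_j)/a$. Take the step kernel $(K_{jk})$, and put $x_0=1/(c_j(1+f_j))$ on $I_j$.

Then $a\int_{I_j}x_0=w_j$, $P_{x_0}=P$ and $f_{x_0}=f$. Hence $x_1=x_0(1+\omega\varphi)$, and

$$a\int_{I_1}x_1=-\frac{w_1}{N-1}<-1.$$

By (2.10), $\|F(x_0)\|\le(1+o(1))/(\omega N)$. Lemma 5 with $n=1$ completes the proof. □

For $\varepsilon=0$, the admissible examples just constructed have a relative Newton step of norm greater than $1$. Thus $\|(I+P_{x_0})^{-1}\|\ge(1-o(1))N$, while $\Lambda(1+M)\le(1+o(1))N$ by (2.8). So Theorem 3 is asymptotically exact, including its leading constant. The same examples show that $1/80$ in (2.2) cannot be replaced by a number greater than $1$.

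## 3. Special cases and applications

**Example 7. Nearly conservative scattering.** Let $K$ be admissible, $0<\lambda<1/2$ and $\delta=1-2\lambda$. Write $K^T(s,t)=K(t,s)$. Chandrasekhar's second form [3] of (1.1) is

$$1-x\big(\sqrt\delta+\lambda K^Tx\big)=0. \tag{3.1}$$

With $u=\sqrt\delta\,x$ and $a=\lambda/\delta$, its left side becomes $1-u(1+aK^Tu)$. At the positive solution, (2.8) gives $1+a\int u=\delta^{-1/2}$, and (ii) then gives $1/x=1-\lambda Kx$. Thus $x$ solves (1.1), and has the physical mean value $(1-\sqrt\delta)/\lambda$.

By Theorem 6, the residual threshold for (3.1) has exact order $\ln\ln(1/\delta)/\ln(1/\delta)$ as $\delta\to0$. For the form (1.1) it is at most $\delta/(2\lambda)$. Indeed, this is the residual for $K=1/2$ and $x_0=1/\lambda$, where $F'(x_0)1=0$.

For instance, let $a=10^{12}$. The choice $q=5$ gives $\Lambda(\sqrt{1+4a})<15.52$. A residual of $8\cdot10^{-4}$ in (3.1) therefore suffices for every admissible kernel and every positive starting point. The direct estimate in Remark 4 requires about $10^{-13}$.

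We now return to negative albedo and start from $x_0=1$, where the residual can be large.

**Theorem 8.** *Let $\lambda=-a<0$, $x_0=1$ and $z_n=\varepsilon(y_n-x_n)$. Put $\omega=1-\varepsilon$ and $\Lambda=\Lambda(1+2a)$.*

*(a) If $0<\omega\le1/(6\Lambda^2)$, then INM converges to $x^*$ for every admissible kernel. After $\lceil(2/\omega)\ln(160\Lambda(1+a))\rceil$ steps one may switch to $z_n=0$, and the convergence is then quadratic.*

*(b) If $0\le\varepsilon<2/\sqrt3-1$ is fixed, then for every sufficiently large $a$ there is an admissible kernel for which INM is not well defined. This includes Newton's method.*

*Proof.* (a) We combine Theorem 3 with the usual argument for damped Newton methods (cf. [2]). Let $g_n=G(x_n)$ and $e_n=\|g_n-1\|$. Assume that $x_n>0$, $g_n\ge1/2$ and $e_n\le a$, which is true for $n=0$.

Then $f=f_{x_n}$ satisfies $\|f\|\le\min\{1,2e_n\}$. By (2.8) and Theorem 3, $\varphi=(I+P_{x_n})^{-1}f$ satisfies $\|\varphi\|\le\Lambda\|f\|$. Hence $x_{n+1}>0$, and (2.1) gives

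$$g_{n+1}=(1-\omega)g_n+\omega+\omega^2g_n\varphi P_{x_n}\varphi,\qquad |\omega^2\varphi P_{x_n}\varphi|\le\frac\omega6\|f\|^2.$$

It follows that $g_{n+1}\ge\frac12(1-\frac76\omega)+\omega\ge\frac12$, and that

$$e_{n+1}\le(1-\omega)e_n+\frac\omega6(1+e_n)\|f\|^2\le\Big(1-\frac\omega2\Big)e_n.$$

After the stated number of steps, $\|f_{x_n}\|\le1/(80\Lambda)$, and Theorem 1 applies.

(b) Put $\rho=1-\omega/2$ and $Q=\rho^{-2}$. The hypothesis gives $Q>3$. The function

$$\Pi(v)=\prod_{i\ge1}\frac{1-(Q-2)vQ^{-i}}{1+vQ^{-i}}$$

is analytic and nonconstant for $v>0$. So we can fix $\kappa>0$ with $\Pi(\kappa Q^j)\notin\{0,1\}$ for all integers $j$. The ratio of consecutive values tends to $2-Q<-1$ as $j\to\infty$, and $\Pi(v)<1$ for small $v$. Hence there is a first index $j^*$ with $\Pi(\kappa Q^{j^*})>1$.

Let $Z=\omega Q^m/(\rho\kappa(Q-1))$, where $m$ is the largest integer for which $Z^2\le a$. Divide $[0,1]$ into three intervals with

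$$a|I_1|=Z^{3/4},\qquad a|I_2|=Z^{3/8},\qquad a|I_0|=:A.$$

Take the step kernel determined by (ii) and $K_{10}=Z/A$, $K_{21}=1$, $K_{20}=0$. With $c_n=1+aKx_n$, INM reads

$$(x_{n+1}-\rho x_n)c_n+x_n(c_{n+1}-\rho c_n)=\omega. \tag{3.2}$$

Put $j=n-m$. Denote the values of $\rho^{-n}x_n$ on $I_0,I_1,I_2$ by $\xi_0,\xi_1,Z^{1/4}\xi_2$, and those of $\rho^{-n}c_n$ by $A\gamma_0/2,Z\gamma_1,Z^{3/4}\gamma_2$. Then

$$\begin{aligned}
A\gamma_0/2&=\rho^{-n}+A\xi_0/2+(1-Z/A)Z^{3/4}\xi_1+Z^{5/8}\xi_2,\\
Z\gamma_1&=\rho^{-n}+Z\xi_0+Z^{3/4}\xi_1/2,\\
Z^{3/4}\gamma_2&=\rho^{-n}+Z^{3/4}\xi_1+Z^{5/8}\xi_2/2.
\end{aligned}$$

Since $\rho^{-n}$ is a fixed multiple of $Z^{1/2}Q^{j/2}$, we have

$$\gamma=(\xi_0,\xi_0,\xi_1)+E\xi+Q^{j/2}e,$$

where the matrix $E$ and the vector $e$ are independent of $n$ and tend to $0$ as $a\to\infty$. With $\Delta$ the forward difference in $n$, (3.2) becomes

$$\gamma_i\Delta\xi_i+\xi_i\Delta\gamma_i=b_i\kappa(Q-1)Q^j,\qquad (b_0,b_1,b_2)=(2Z/A,1,1). \tag{3.3}$$

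The initial value is $\xi=(1,1,Z^{-1/4})$.

Equation (3.3) is a linear system for $\Delta\xi$. Suppose that $\xi$ is near $(1,1,0)$, $a$ is large and $j\le-J$, with $J$ fixed and large. Then its matrix is close to a triangular matrix with diagonal $(2,1,1)$, so $\Delta\xi$ and $\Delta\gamma$ are $O(Q^{j/2})$. By induction,

$$\xi=(1,1,Z^{-1/4})+O(Q^{j/2})\qquad(j\le-J),$$

uniformly in $a$. In this range $\xi_2$ also stays positive, because (3.3) gives $\xi_2+\Delta\xi_2\ge\xi_2(1-\Delta\gamma_2/\gamma_2)$.

Every subsequential limit as $a\to\infty$ therefore tends to $(1,1,0)$ as $j\to-\infty$ and satisfies

$$\Delta\xi_0=0,\qquad \Delta\xi_1=\kappa(Q-1)Q^j,\qquad \xi_1\Delta\xi_2=(1-\xi_2)\Delta\xi_1.$$

The only such sequence is

$$\xi_0=1,\qquad \xi_1=1+\kappa Q^j,\qquad \xi_2=1-\Pi(\kappa Q^j).$$

The limiting matrix of (3.3) is triangular with diagonal $(2,1,\xi_1)$, so the convergence extends to every $j\le j^*$.

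For large $a$, all iterates before $n=m+j^*$ are thus positive. At that index $a\int_{I_2}x_n=\rho^nZ^{5/8}\xi_2$, which tends to $-\infty$ like $-Z^{1/8}$. Lemma 5 completes the proof. □

With $\omega=1/(6\Lambda^2)$, the damped phase in (a) takes $O(\ln^3a/(\ln\ln a)^2)$ steps as $a\to\infty$.

## Conclusion

For admissible kernels, positive starting points and fixed $\varepsilon\in[0,1)$, the residual threshold of INM with $z_n=\varepsilon(y_n-x_n)$ has exact order $\ln\ln|\lambda|/\ln|\lambda|$ as $\lambda\to-\infty$. From $x_0=1$, Newton's method can break down, while a damping that depends only on $\lambda$ always succeeds. We have not determined the leading constant of the threshold, nor whether a single $\varepsilon<1$ works from $x_0=1$ for all negative albedos.
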